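# On the Sample Complexity of Multiple Support Recovery from Few Measurements per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vectors in $\mathbb R^d$ are each observed through $m$ random linear measurements. Every vector is supported on one of $\ell$ unknown disjoint sets of size $k>m$, and we are not told which. Ramesh, Murthy and Tyagi showed that about $(k\ell/m)^4$ vectors suffice to estimate these sets, and left open the gap to their lower bound of about $(k/m)^2$. We close this gap. For Gaussian signals and measurements, exact recovery takes $\Theta(\ell^2k^2m^{-2}\log d+\ell^2k^3m^{-4}\log k\ell)$ vectors if $m\le\sqrt k$, and $\Theta(\ell k^2m^{-2}\log d)$ vectors if $C\sqrt{k\log\ell}\le m\le k/2$. Between these ranges, the exponent of $\ell$ falls from two to one along an explicit curve. The two upper bounds extend to subgaussian models with $m\ge2$. A polynomial-time method is optimal up to a factor $O(\ell)$.

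## I. Introduction

When many sparse vectors share a support, this support can be found even if no vector is measured often enough to be reconstructed. For a support of size $k$ in dimension $d$, and $\log^2k\le m<k/2$ random measurements per vector, the required number of vectors is of order $(k/m)^2\log k(d-k)$ [1].

Heterogeneous data call for a model with several supports. In *multiple support recovery*, introduced by Ramesh, Murthy and Tyagi [2], each vector uses one of $\ell$ disjoint supports, and the labels are hidden. For $\log^2(k\ell)\le m<k$ and $1/(k\ell)\le\varepsilon\le1/\ell$, their spectral method makes fewer than $\varepsilon k\ell^2$ errors, with probability $1-\delta$, from

$$O\Big(\frac1\varepsilon\Big(\frac{k\ell}{m}\Big)^4\log^4k\,\log(k\ell)\log\frac1\delta+\Big(\frac{k\ell}m\Big)^2\log\frac d\delta\Big)\tag{1}$$

vectors [2, Thm. 1]. Their lower bound is the one for a single support, and they pose the gap as an open problem. We know of no later improvement of either bound.

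**Contribution.** We show that neither bound is tight in general, and we determine the sample complexity. Our bounds match up to constant factors, jointly in $k,\ell,m,d$ and $\delta$, outside the window $k<m^2<Ck\log\ell$. Inside the window they match up to a power of $\log\ell$, provided that $\ell\le\exp(k^{1/3})$.

The approach comes from the work of Tran, Abramenko and Jung [3] on graphical model selection from non-stationary data. Their data consist of blocks of i.i.d. samples, with different regression coefficients in each block. They score each candidate neighbourhood by an energy computed within each block and pool the scores across blocks. Following [4], they control the resulting exhaustive search through the overlap of a candidate with the truth.

Here the $m$ measurements of one vector form a block, and two changes are needed. The blocks are shorter than the sparsity, so we replace the regression residuals of [3] by correlation energies. Moreover, the mean energy reveals only the union of the supports, so we apply a nonlinear function before pooling.

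Several other ingredients are borrowed. Recovering the union first and then using products of coordinate energies is the strategy of [2]. Products of estimates from two halves of a block appear in [5], and diagonal deletion in [6], [7]. Lower bounds that exchange one coordinate appear in [1]. Rates with a quadratic and a quartic term are known for Gaussian clustering and biclustering [8], [9]. Those results assume independent additive noise and do not cover the present model.

**Outline.** Section II defines the model. Section III describes the estimators and states the results, which are proved in Section IV. The Appendix proves three lemmas about a single block.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|\xi|_q=(\mathrm E|\xi|^q)^{1/q}$ for a random variable $\xi$. For $T\subseteq[d]$, $1_T$ is its indicator vector, $x_T$ is the restriction of $x$ to $T$, and $v(T)=\sum_{j\in T}v_j$. Positive constants $c,C$ may change from line to line. They depend only on the subgaussian bound $K$ below, and are universal in the Gaussian model. The symbol $\asymp$ means equality up to such constants.

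## II. Problem Formulation

Let $\ell\ge2$ and $d\ge k\ell$. The unknown is an unordered family $\mathcal S=\{S_1,\dots,S_\ell\}$ of disjoint $k$-subsets of $[d]$, with union $U$. We observe $n$ i.i.d. blocks, each distributed as

$$(\Phi,y),\qquad y=\Phi x,\qquad \Phi\in\mathbb R^{m\times d}.\tag{2}$$

Each block has its own signal $x$ and its own hidden label, which is uniform on $[\ell]$.

**Assumption 1.** Given the label $a$, the signal vanishes outside $S_a$. Its entries on $S_a$ are independent, with mean zero, variance one and subgaussian norm at most $K$.

**Assumption 2.** The matrix $\Phi$ is independent of the label and the signal. Its entries are independent, with mean zero, variance one and subgaussian norm at most $K$.

These are the assumptions of [2], with the variances taken as known and normalized, and without the conditions on higher moments. In the *Gaussian model* all these entries are standard normal.

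Fix $\delta\in(0,1/3]$. An estimator *succeeds* if $\mathrm P\{\widehat{\mathcal S}\ne\mathcal S\}\le\delta$ for every $\mathcal S$. Let $n^*$ be the smallest $n$ for which some estimator succeeds in the Gaussian model. We use the parameters

$$\sigma=\frac km,\qquad \Delta^2=\frac{m^2}{2k},\qquad \gamma=\frac{\Delta^2}{\log\ell}.$$

The quantity $\Delta^2$ acts as the signal-to-noise ratio for guessing the label of one block when $\mathcal S$ is known. Finally, let

$$F(\gamma)=\max_{0\le\alpha\le1}\Big(\alpha-\frac{\alpha(1+\alpha)\gamma}2\Big)=\begin{cases}1-\gamma,&\gamma\le2/3,\\ (2-\gamma)^2/(8\gamma),&2/3\le\gamma\le2,\\ 0,&\gamma\ge2.\end{cases}\tag{3}$$

Up to normalization, this is the classical error exponent of orthogonal signalling [10].

## III. Pooled Support Search

Choose two disjoint groups $I,I'$ of $h$ rows of a block, and set

$$u=\Phi_I^Ty_I/h,\qquad u'=\Phi_{I'}^Ty_{I'}/h,\qquad v_j=u_ju_j'.\tag{4}$$

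For a candidate $T$ of size $k$, write $t_a=|T\cap S_a|$. Given the label $a$, the energy $v(T)$ has mean $t_a$. Its unconditional mean is therefore the same for all candidates inside $U$. To favour candidates that lie within one support, we pool one of the scores

$$Z_1(T)=\sum_{i,j\in T,\ i\ne j}v_iv_j,\qquad Z_2(T)=1\{v(T)\ge0.95k\}\tag{5}$$

over the blocks. We use $Z_1$ when a block says little about its label, and $Z_2$ when it determines the label. The search yields an approximation of each support, and a coordinate-wise test then makes it exact.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $2\le m\le k$. There are constants $C_0\ge2$ and $C$ with the following properties.*

*(a) If $m^2\le C_0k\log\ell$, some estimator succeeds whenever*
$$n\ge C\Big(\frac{\ell^2k^2}{m^2}\log\frac d\delta+\frac{\ell^2k^3}{m^4}\log\frac{k\ell}\delta\Big).$$

*(b) If $m^2\ge C_0k\log\ell$, some estimator succeeds whenever*
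$$n\ge C\,\frac{\ell k^2}{m^2}\log\frac d\delta.$$

*(c) In both cases, a polynomial-time estimator succeeds whenever*
$$n\ge C\Big(\frac{\ell^2k^2}{m^2}\log\frac d\delta+\frac{\ell^3k^3}{m^4}\log\frac{k\ell}\delta\Big).$$

*In the Gaussian model, (a) and (c) also hold for $m=1$.*

Part (c) already reduces the first term of (1) by a factor of order at least $k\ell/\varepsilon$, and it gives exact recovery. Our main result is that (a) and (b) are optimal on either side of a narrow window, in which a third score takes over.

**Theorem 2.** *Consider the Gaussian model with $1\le m\le k/2$ and $k\ge k_0$, where $k_0$ is a universal constant.*

*(i) If $m^2\le k$, then*
$$n^*\asymp\frac{\ell^2k^2}{m^2}\log\frac d\delta+\frac{\ell^2k^3}{m^4}\log\frac{k\ell}\delta.$$

*(ii) If $m^2\ge C_0k\log\ell$, then*
$$n^*\asymp\frac{\ell k^2}{m^2}\log\frac d\delta.$$
*The lower bound here holds for all $m\le k/2$.*

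*(iii) If $k<m^2<C_0k\log\ell$, then, with $\Lambda=\ell^{m/k}\log(3\ell)$,*
$$\Lambda^{-C}\le\frac{n^*}{\ell^{1+F(\gamma)}(k/m)^2\log(d/\delta)}\le\Lambda^{C}.$$

In case (iii), the factor $\ell^{m/k}$ is bounded whenever $\ell\le\exp(k^{1/3})$.

**Corollary 3.** *In the setting of Theorem 2, the polynomial-time estimator needs at most $C\ell n^*$ blocks. For every fixed $\ell$, with constants depending on $\ell$,*
$$n^*\asymp\frac{k^2}{m^2}\log\frac d\delta+\frac{k^3}{m^4}\log\frac k\delta.$$

*Proof.* Compare Theorem 1(c) with the lower bound in (i) if $m^2\le k$, and with the lower bound in (ii) otherwise. ∎

The polynomial orders are not an artefact of exact recovery. Following [2], let $\mathrm{dist}(\mathcal S,\widehat{\mathcal S})$ be the minimum of $\sum_a|S_a\triangle\widehat S_a|$ over all orderings of $\widehat{\mathcal S}$.

**Proposition 4.** *The lower bounds of Theorem 2, with $\log(d/\delta)$ and $\log(k\ell/\delta)$ replaced by one, apply to every estimator that achieves $\mathrm{dist}(\mathcal S,\widehat{\mathcal S})\le k\ell/200$ with probability at least $2/3$ for every $\mathcal S$.*

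The rate in (ii) is the one obtained by applying [1] to each group when the labels are given. Hidden labels thus cost only a constant factor once $m^2\ge C_0k\log\ell$, although $m$ may be far below $k$. For $m\le\sqrt k$, they cost a factor $\ell k/m^2$, up to logarithms. We do not determine the exact order of the logarithmic factors in (iii), nor whether polynomial-time methods must lose a factor that grows with $\ell$.

## IV. Proof of the Main Results

### A. Proof of Theorem 1

We pool heavy-tailed scores with two known estimators.

- **Median of means [11].** If $\mathrm E\xi^2\le s^2$, then $C(1+s^2/\epsilon^2)\log(2/\delta')$ independent copies give an estimate of $\mathrm E\xi$ with error below $\epsilon$, with probability at least $1-\delta'$.
- **Matrix means [12, Thm. 3.1].** Let $Y$ be a symmetric $N\times N$ random matrix with $\|\mathrm EY^2\|\le s^2$. From $n$ independent copies, one can compute in polynomial time an estimate of $\mathrm EY$ whose spectral error exceeds $\epsilon$ with probability at most $2Ne^{-n\epsilon^2/(2s^2)}$.

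**Lemma 5.** *Form $v$ by (4) with $m/7\le h\le m/2$, and put $\kappa=(1+1/h)^2$. Given the label $a$:*

*(a) $\mathrm E[v_j|x]=x_j^2$, $\ \mathrm E[v_iv_j|x]=\kappa x_i^2x_j^2$ for $i\ne j$, and $\mathrm E[v_j^2|x]\le C(x_j^2+\|x\|^2/m)^2$.*

*(b) $|\langle w,v-1_{S_a}\rangle|_4\le C\sigma\|w\|$ for all $w\in\mathbb R^d$.*

*(c) $\mathrm P\{|v(T)-t_a|>k/25\}\le Ce^{-cm^2/k}$ whenever $|T|=k$.*

*In the Gaussian model with $m=1$, (a) and (b) hold for $v_j=(\Phi_{1j}^2-1)y^2/2$ and $\kappa=6$.*

Each step below uses a fresh batch of blocks and is allowed failure probability $\delta/3$.

Call a $k$-set $T$ *close* to $S_a$ if $t_a>0.9k$. Two sets close to the same support share more than $0.8k$ elements. Two sets close to different supports share fewer than $0.2k$. So if a search accepts all supports and only sets close to supports, we can select one accepted set close to each support.

**Part (a).** Take $h=\lfloor m/2\rfloor$.

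*Step 0: the union.* We have $\mathrm Ev_j=1\{j\in U\}/\ell$ and $\mathrm Ev_j^2\le C\sigma^2$. Median of means therefore finds $U$ from $C\ell^2\sigma^2\log(d/\delta)$ blocks.

*Step 1: search.* Lemma 5(a) gives
$$\mathrm EZ_1(T)=\frac\kappa\ell\sum_at_a(t_a-1).$$
This equals $\kappa k(k-1)/\ell$ for a support. It is at most $\kappa k(0.9k-1)/\ell$ for a set close to no support. Since $Z_1(T)=v(T)^2-\sum_{j\in T}v_j^2$, Lemma 5(b) gives
$$\mathrm EZ_1(T)^2\le C\Big(\sigma^4k^2+\frac1\ell\sum_at_a^4\Big)\le C(\sigma^4k^2+k^4/\ell).$$

Estimate $\mathrm EZ_1(T)$ to within $k^2/(25\ell)$ for each of the at most $(e\ell)^k$ candidates in $U$. Accept those whose estimate exceeds the midpoint of the two values above. This takes
$$C(\ell^2\sigma^4/k^2+\ell)\big(k\log(e\ell)+\log(1/\delta)\big)$$
blocks. By hypothesis, $k^2/\sigma^4=m^4/k^2\le C_0^2\log^2\ell\le C\ell$. The count is therefore at most $C(\ell^2\sigma^4/k)\log(\ell/\delta)$.

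*Step 2: refinement.* Let $T$ be close to $S_a$, let $j\in U$, and put $\xi=v_j\,v(T\setminus\{j\})$. Its mean is at least $\kappa(0.9k-1)/\ell$ if $j\in S_a$, and at most $0.1\kappa k/\ell$ otherwise. These values differ by at least $0.3k/\ell$. Cauchy–Schwarz and Lemma 5(b), applied for each label, give
$$\mathrm E\xi^2\le C\sigma^2(\sigma^2k+k^2/\ell).$$
Hence $C(\ell^2\sigma^4/k+\ell\sigma^2)\log(k\ell/\delta)$ blocks decide whether $j\in S_a$, for all $j\in U$ and all $\ell$ selected sets. Adding the three batch sizes proves (a).

**Part (b).** For large $C_0$, the hypotheses force $m\ge4$. Take $h=\lfloor m/4\rfloor$ and form two copies $v,\tilde v$ of (4) from disjoint rows. They are independent given $x$.

Let $\epsilon_0$ be the bound in Lemma 5(c). For any prescribed $C_1\ge2e$, a large enough $C_0$ ensures
$$\epsilon_0\le e^{-cm^2/k}\le(C_1\ell)^{-2}.$$

*Search.* Accept a $k$-set $T\subseteq[d]$ if $Z_2(T)=1$ in at least $n/(2\ell)$ of $n$ blocks. A support scores in each block with probability at least $3/(4\ell)$, so it is rejected with probability at most $e^{-cn/\ell}$.

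A set close to no support scores with probability at most $\epsilon_0$. By the Chernoff bound, it is accepted with probability at most
$$(2e\ell\epsilon_0)^{n/(2\ell)}\le\epsilon_0^{n/(4\ell)}\le e^{-cnm^2/(k\ell)}.$$
There are at most $d^k$ candidates, so $n\ge C\ell\sigma^2\log(d/\delta)$ suffices.

*Refinement.* For $T$ close to $S_a$ and $j\in[d]$, put $\xi=1\{v(T)\ge k/2\}\tilde v_j$. The indicator differs from that of the event that the label is $a$ with probability at most $\epsilon_0$. For large $C_1$, Lemma 5(a) and Cauchy–Schwarz give
$$\Big|\mathrm E\xi-\frac{1\{j\in S_a\}}\ell\Big|\le C\sqrt{\epsilon_0}\le\frac1{4\ell},\qquad \mathrm E\xi^2\le C\sigma^2\Big(\frac1\ell+\sqrt{\epsilon_0}\Big)\le\frac{C\sigma^2}\ell.$$
Estimate these means to within $1/(5\ell)$ and compare them with $1/(2\ell)$. This recovers every support from $C\ell\sigma^2\log(d/\delta)$ blocks.

**Part (c).** Steps 0 and 2 of part (a) take polynomial time and do not use the restriction on $m^2$. It remains to replace Step 1.

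Restrict $v$ to $U$, and let $Y$ be $vv^T$ with its diagonal set to zero. Then
$$\mathrm EY=\frac\kappa\ell(k\Pi-I),\qquad \Pi=\frac1k\sum_a1_{S_a}1_{S_a}^T.$$
For a unit vector $w$, we have $\sum_a\langle w,1_{S_a}\rangle^2\le k$. Cauchy–Schwarz and Lemma 5(b), applied for each label, therefore give
$$\mathrm E\|Yw\|^2\le2\,\mathrm E\big[\|v\|^2\langle v,w\rangle^2\big]+2\sum_jw_j^2\,\mathrm Ev_j^4\le Ck\ell\sigma^2(\sigma^2+k/\ell).$$
The matrix estimator thus yields $\widehat\Pi$ with $\|\widehat\Pi-\Pi\|\le\epsilon:=1/40$ from $C(\ell^3\sigma^4/k+\ell^2\sigma^2)\log(k\ell/\delta)$ blocks.

We extract the supports one at a time. Suppose that $\ell'$ remain, and restrict both matrices to their union. Let $\widetilde\Pi$ be a best rank-$\ell'$ approximation of $\widehat\Pi$. Then $\widetilde\Pi-\Pi$ has norm at most $2\epsilon$ and rank at most $2\ell'$, so its squared Frobenius norm is at most $8\epsilon^2\ell'$. One of the $k\ell'$ columns of $\widetilde\Pi$ is therefore within squared distance $8\epsilon^2/k$ of some $1_{S_a}/k$.

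Let $T$ index the $k$ largest entries of this column, and pair the elements of $S_a\setminus T$ with those of $T\setminus S_a$. Each pair contributes at least $1/(2k^2)$ to the squared distance. Hence $t_a\ge(1-16\epsilon^2)k=0.99k$.

Among the sets obtained in this way from all columns, select one maximizing $1_T^T\widehat\Pi1_T$. It satisfies
$$\max_a\frac{t_a}k\ge\sum_a\frac{t_a^2}{k^2}=\frac{1_T^T\Pi1_T}k\ge0.99^2-2\epsilon>0.9.$$
Step 2 turns this set into an exact support. Remove that support and repeat.

One batch serves for all $\ell$ refinements. Indeed, consider the ideal run in which every refinement returns the correct support. Its selected sets do not depend on that batch, so Step 2 succeeds on all of them with probability at least $1-\delta/3$. On this event the actual run equals the ideal one. ∎

### B. The upper bounds in Theorem 2

Theorem 1 gives the upper bounds in (i) and (ii). For (iii), put $\omega=1+m^3/k^2$, and note that $(1+\Delta^2)e^\omega\le\Lambda^C$ in this range.

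Let $c_0$ be a small and $\Delta_0$ a large universal constant. If $m>c_0k$, then $\ell\le\Lambda^C$. If $\Delta\le\Delta_0$, then $\ell^{F(\gamma)}\ge\ell e^{-\Delta^2}\ge c\ell$. In both cases Theorem 1(a) suffices, so we assume $m\le c_0k$ and $\Delta>\Delta_0$.

Keep $2r+1$ rows of each block, where $r=\lfloor(m-1)/2\rfloor$, and define
$$X(T)=\|(\Phi^Ty)_T\|^2/\|y\|^2.$$

**Lemma 6.** *Given $x$, the variable $X(T)$ has the law of $\chi^2_{|T|+2N}$, where $N\sim\mathrm{Bin}(r,\rho)$ and $\rho=\|x_T\|^2/\|x\|^2$.*

Let $\alpha$ attain the maximum in (3), and set
$$\tau=k+2r(1+\alpha),\qquad f(s)=\min\{1,(s-\tau)_+/\sigma\}.$$
The estimator selects $\ell$ sets in turn. Each maximizes the sum of $f(X(T))$ over the blocks, among the $k$-sets disjoint from those already selected.

*Shape of the score.* For $N\sim\mathrm{Bin}(r,\rho)$, put
$$\pi(\rho)=\mathrm Ef(\chi^2_{k+2N}),\qquad \bar\pi(\rho)=\mathrm P\{\chi^2_{k+2N}\ge\tau\}\ge\pi(\rho).$$
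For any $\tau'\ge k+2r$, the increments
$$\mathrm P\{\chi^2_{k+2j+2}\ge\tau'\}-\mathrm P\{\chi^2_{k+2j}\ge\tau'\}=\frac{e^{-\tau'/2}(\tau'/2)^{k/2+j}}{\Gamma(k/2+j+1)}$$
are positive and nondecreasing for $0\le j<r$. Binomial averages of an increasing convex sequence are increasing and convex in $\rho$. Since $f$ is an average of threshold functions with $\tau'\ge\tau$, both $\pi$ and $\bar\pi$ are increasing and convex.

For $0\le\lambda\le m/k$, the log moment generating function of $\chi^2_{k+2N}$ is at most $(k+2r\rho)\lambda+k\lambda^2+C\omega$. Choosing $\lambda=r(1+\alpha-\rho)/k$ gives
$$\bar\pi(\rho)\le\exp\big(-(1+\alpha-\rho)^2\Delta^2/2+C\omega\big).\tag{6}$$

For $z\ge0$, the density of $\chi^2_\nu$ at $\nu+z$ is at least $c\nu^{-1/2}e^{-z^2/(4\nu)-z/\nu}$. This follows from Stirling's formula and $\log(1+s)\ge s-s^2/2$. Take $\nu=k+2r$ and integrate over $2r\alpha+\sigma\le z\le2r\alpha+2\sigma$ to obtain
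$$\pi(1)\ge c\Delta^{-1}e^{-\alpha^2\Delta^2/2}.\tag{7}$$

As $\omega\le1+2c_0\Delta^2$, these bounds give $\pi(1/2)\le C\Delta e^{-\Delta^2/16}\pi(1)\le\pi(1)/4$. Convexity on $[0,1/2]$ and on $[1/2,1]$ then yields
$$\frac{\pi(\rho)-\pi(0)}{\pi(1)-\pi(0)}\le\max\Big\{\frac\rho2,\frac{3\rho-1}2\Big\}\le\frac{\rho+\rho^2}2.\tag{8}$$

*Mean of a comparison.* Let $T$ be a $k$-set that is not a support. Let $S$ be a support with the largest overlap with $T$, and write this overlap as $k-t$. Put $\xi=f(X(S))-f(X(T))$.

Given the label $a$, the ratio $\|x_T\|^2/\|x\|^2$ is a variable $\rho_a\sim\mathrm{Beta}(t_a/2,(k-t_a)/2)$, equal to zero if $t_a=0$. Hence
$$\sum_a\mathrm E\rho_a\le1,\qquad \sum_a\mathrm E\rho_a^2=\sum_a\frac{t_a(t_a+2)}{k(k+2)}\le1-\frac t{k+2}.$$
For $S$, the ratio is one under one label and zero under the others. By (8),
$$\mathrm E\xi\ge\frac{(\pi(1)-\pi(0))\,t}{2\ell(k+2)}\ge\mu:=\frac{\pi(1)\,t}{8k\ell}.\tag{9}$$

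*Variance of a comparison.* Put $p_0=e^{-(1+\alpha)^2\Delta^2/2}+\ell^{-1}e^{-\alpha^2\Delta^2/2}$. By convexity and (6), every $k$-set $T'$ satisfies
$$\mathrm P\{X(T')\ge\tau\}\le\bar\pi(0)+\bar\pi(1)/\ell\le e^{C\omega}p_0.$$

Let $p=\lceil\Delta^2\rceil$. For a set $V$ of size $t$, Lemma 6 represents $X(V)$ as $\chi^2_t+\chi^2_{2N}$, and the Beta moments give $|\rho|_{2p}\le(t+4p)/k$. Thus
$$|X(V)-t|_{2p}\le C\big(p\sqrt t+r|\rho|_{2p}\big)\le C\Delta^2\sqrt t.$$
We have $|\xi|\le|X(S\setminus T)-X(T\setminus S)|/\sigma$, and $\xi=0$ unless $X(S)$ or $X(T)$ exceeds $\tau$. Hölder's inequality and $p_0^{-1/p}\le e^2$ now give
$$\mathrm E\xi^2\le C\sigma^{-2}\Delta^4t\,e^{C\omega}p_0\le e^{C\omega}\Delta^6p_0\,t/k.\tag{10}$$

*Union bound.* We have $|\xi|\le1$, and the right side of (10) also bounds $\mu$. By Bernstein's inequality, $T$ scores at least as much as $S$ over $n$ blocks with probability at most
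$$\exp\Big(-\frac{cnt\,\pi(1)^2}{k\ell^2\Delta^6e^{C\omega}p_0}\Big).\tag{11}$$
By (7),
$$\frac{\ell^2p_0}{\pi(1)^2}\le C\Delta^2\Big(\ell^{2+\alpha^2\gamma-(1+\alpha)^2\gamma/2}+\ell^{1+\alpha^2\gamma/2}\Big)\le C\Delta^2\ell^{1+F(\gamma)}.$$
For the last step, substitute $\alpha=1$, $\alpha=1/\gamma-1/2$ and $\alpha=0$ in the three cases of (3).

There are at most $\ell(kd)^t\le d^{2t}$ candidates with a given $t$. Since $k=2\Delta^2\sigma^2$, the sum of (11) over all candidates is at most $\delta$ once
$$n\ge\Delta^{10}e^{C\omega}\ell^{1+F(\gamma)}\sigma^2\log(d/\delta).$$
Every false candidate is then beaten by a support that overlaps it most. A candidate disjoint from $U$ is beaten by every support, since the count $\ell(kd)^t$ includes the choice of $S$. A false candidate that avoids the supports already selected is thus beaten by a remaining one. By induction, all $\ell$ selections are correct. ∎

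### C. The lower bounds in Theorem 2

Fix $\mathcal S$ and $i\in S_1$. For $j\notin S_1$, let $\mathcal S^j$ be obtained by interchanging $i$ and $j$. These families are distinct. Let $D$ be the Kullback–Leibler divergence of one block under $\mathcal S^j$ from one block under $\mathcal S$. As before, $\omega=1+m^3/k^2$.

**Lemma 7.** *Let $k\ge k_0$.*

*(a) If $m\le k/2$, then $D\le8/(\ell\sigma^2)$.*

*(b) If $m\le c_0k$, then $D\le(1+\Delta^2)^Ce^{C\omega}/(\ell^{1+F(\gamma)}\sigma^2)$.*

*(c) If $m^2\le k$ and $j\in U$, then $D\le C\Delta^2/(\ell^2\sigma^2)$.*

We first deduce the lower bounds. Consider a successful estimator and any $M\ge3$ of these families. Under $\mathcal S$, one of them is returned with probability at most $\delta/M$. For that family, the data processing inequality gives
$$nD\ge(1-\delta)\log(M/\delta)-\log2\ge c\log(M/\delta).$$

Take all $M=d-k\ge d/2$ families. Part (a) gives (ii), and also (iii) when $m>c_0k$, because then $\ell\le\Lambda^C$. Part (b) gives the rest of (iii). It also gives the first term of (i), where $\omega\le2$ and $\ell^{F(\gamma)}\ge\ell e^{-1/2}$. Part (c), with the $M=k(\ell-1)$ choices of $j\in U$, gives the second term of (i).

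*Proof of Lemma 7(a).* Let $G_S$ be the sum of $\phi\phi^T$ over the columns $\phi$ of $\Phi$ indexed by $S$. Given $\Phi$ and the support $S$, the vector $y$ has the centred normal density $\mathcal N(y;G_S)$.

Replacing one column $\phi$ by another column $\phi'$ changes $G=G_S$ to $G-\phi\phi^T+\phi'\phi'^T$. The two expected log determinants agree. The divergence between the two laws of a block is therefore
$$\tfrac12\mathrm E\big[\phi'^TG^{-1}\phi'-\phi^TG^{-1}\phi\big]=\frac12\Big(\frac m{k-m-1}-\frac mk\Big)\le\frac4{\sigma^2}.$$
At most two of the $\ell$ mixture components change, so convexity of the divergence gives (a).

*A common bound for (b) and (c).* From now on, expectations refer to the law $Q$ under which $\Phi$ and $y$ are independent with their true marginals. Let $f_y$ be the density of $y$, and put $L_a=\mathcal N(y;G_{S_a})/f_y(y)$. A block has density $\ell^{-1}\sum_aL_a$ with respect to $Q$. Given $y$, the $L_a$ are i.i.d. with mean one. Write $M_y(q)=\mathrm E[L_1^q|y]$.

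**Lemma 8.** *If $k\ge k_0$, $m\le c_0k$ and $1\le q\le5/2$, then*
$$\mathrm EL_1^q\le\exp\big(q(q-1)\Delta^2/2+C\omega\big).$$

Number the supports so that $j\in S_2$ or $j\notin U$. Let primes denote quantities for $\mathcal S^j$, and put
$$A=L_1+L_2,\qquad R=\sum_{a\ge3}L_a,\qquad \eta=|\log(A'/A)|.$$
Interchanging columns $i$ and $j$ preserves $Q$, fixes $R$, and exchanges $A$ with $A'$. Hence
$$2\ell D=\mathrm E\Big[(A'-A)\log\frac{R+A'}{R+A}\Big].$$
With $A_*=\max(A,A')$, the two factors are at most $\eta A_*$ and $\eta A_*/(R+A_*)$ in absolute value. Using the symmetry again,
$$D\le\ell^{-1}\,\mathrm E\big[\eta^2A^2/(R+A)\big].\tag{12}$$

Fix $\alpha\in[0,1]$ and put $e_y=\ell^{-\alpha}M_y(1+\alpha)\ge1/\ell$. We claim that
$$\mathrm P\{R<\ell/8\,|\,y\}\le16e_y.$$
We may assume $e_y\le1/4$, which forces $\ell\ge4$. Given $y$, each $\min(L_a,\ell)$ has mean at least $1-e_y$ and second moment at most $\ell e_y$. Their sum over $a\ge3$ has mean at least $3\ell/8$ and variance at most $\ell^2e_y$. Chebyshev's inequality proves the claim.

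If $R\ge\ell/8$, then $A/(R+A)\le8(A/\ell)^\alpha$. Since $R$ is independent of $(A,\eta)$ given $y$, (12) yields
$$D\le C\ell^{-1-\alpha}\,\mathrm E\big[\eta^2\big(A^{1+\alpha}+A\,M_y(1+\alpha)\big)\big].$$

Apply Hölder's inequality with exponents $p=7+6\Delta^2$ and $1+\epsilon$, where $\epsilon=1/(p-1)\le1/6$. The function $s\mapsto\log M_y(1+s)$ is convex, nonnegative for $s\ge0$, and zero at $s=0$. So both $M_y((1+\alpha)(1+\epsilon))$ and $M_y(1+\epsilon)M_y(1+\alpha)^{1+\epsilon}$ are at most $M_y(1+\alpha+2\epsilon)$. Lemma 8 and $\epsilon\Delta^2\le1$ give
$$D\le\ell^{-1-\alpha}\,|\eta|_{2p}^2\,\exp\big(\alpha(1+\alpha)\Delta^2/2+C\omega\big).\tag{13}$$

*Proof of Lemma 7(b).* Define
$$\psi(H,\phi)=\log\frac{\mathcal N(y;H+\phi\phi^T)}{\mathcal N(y;H)}=-\frac12\log(1+\phi^TH^{-1}\phi)+\frac{(\phi^TH^{-1}y)^2}{2(1+\phi^TH^{-1}\phi)}.$$
Let $\phi,\phi'$ be columns $i,j$, let $H_1=G_{S_1\setminus\{i\}}$, and put $\beta_a=\log(L_a'/L_a)$. Then
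$$\beta_1=\psi(H_1,\phi')-\psi(H_1,\phi).$$
If $j\notin U$, then $\beta_2=0$. Otherwise $\beta_2=\psi(H_2,\phi)-\psi(H_2,\phi')$, with $H_2=G_{S_2\setminus\{j\}}$.

In each term, the matrix $H$, the column and $y$ are independent. The matrix is standard Wishart with $k-1$ degrees of freedom, and $\|y\|^2$ is a product of independent $\chi^2_k$ and $\chi^2_m$ variables. By [13, Prop. A.3],
$$\mathrm P\{\|H^{-1}\|\ge Cz/k\}\le z^{-k/4}\qquad(z\ge1,\ m\le k/2),$$
where the case $m=1$ follows from $m=2$. Thus $\|H^{-1}\|$ has $q$-norm at most $C/k$ for $q\le k/8$. This range includes $q=4p$ when $c_0$ is small and $k_0$ is large.

Given $H$ and $y$, the variable $\phi^TH^{-1}y$ is centred normal with standard deviation at most $\|H^{-1}\|\|y\|$. It follows that $|\psi(H,\phi)|_{2p}\le Cp^3/\sigma$. Since $\eta\le\max(|\beta_1|,|\beta_2|)$, optimizing (13) over $\alpha$ proves (b).

*Proof of Lemma 7(c).* Now $p\le10$, and the two changes cancel to first order. In this part, $O(\cdot)$ bounds moments of a sufficiently large fixed order.

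Put $\lambda_a=\log L_a$. We have
$$\log A=\log2+\tfrac12(\lambda_1+\lambda_2)+\log\cosh\tfrac12(\lambda_1-\lambda_2).$$
Since $|\tanh s|\le|s|$, this gives
$$\eta\le|\beta_1+\beta_2|+(|\beta_1|+|\beta_2|)\big(|\lambda_1-\lambda_2|+|\lambda_1'-\lambda_2'|\big).\tag{14}$$

Let $B=H^{-1}-I/k$. As $\|H-kI\|=O(\sqrt{mk})$ [15, Thm. 4.6.1], we have $\|B\|=O(\sigma^{-1/2}/k)$. Hence $\phi^TB\phi=O(\sigma^{-3/2})$ and $\phi^TBy=O(\sigma^{-1})$, while $\phi^TH^{-1}y$ and $\phi^Ty/k$ are $O(\sigma^{-1/2})$. The formula for $\psi$ gives
$$\psi(H,\phi)-\psi(kI,\phi)=O(\sigma^{-3/2}).$$
The terms $\psi(kI,\cdot)$ cancel in $\beta_1+\beta_2$. Therefore $\beta_1+\beta_2=O(\sigma^{-3/2})=O(\Delta/\sigma)$.

Bartlett's decomposition, in a basis whose last vector is $y/\|y\|$, gives
$$\det G_S=\prod_{s=1}^mV_s,\qquad y^TG_S^{-1}y=\frac{\|y\|^2}{V_m},\tag{15}$$
where the $V_s\sim\chi^2_{k-s+1}$ are independent of each other and of $y$. For two independent copies, the values of $\log V_s$ differ by $O(k^{-1/2})$, and those of $1/V_m$ differ by $O(k^{-3/2})$. As $\|y\|^2=O(mk)$, we get $\lambda_1-\lambda_2=O(m/\sqrt k)=O(\Delta)$. The same holds for $\lambda_1'-\lambda_2'$.

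Since $\beta_a=O(1/\sigma)$, (14) gives $|\eta|_{2p}\le C\Delta/\sigma$. Taking $\alpha=1$ in (13) proves (c), and completes the proof of Theorem 2. ∎

### D. Proof of Proposition 4

Form $\lfloor\ell/2\rfloor$ disjoint pairs of supports. In each pair, fix $\lfloor k/4\rfloor$ disjoint couples of coordinates, with one coordinate from each support. Interchanging any subset of these $N\ge k\ell/15$ couples produces a hypercube of families. On this hypercube, dist equals four times the Hamming distance.

Round the estimate to a nearest vertex. With probability at least $2/3$, its Hamming error is at most $k\ell/400<N/20$. The expected error is therefore below $0.39N$ at every vertex.

Neighbouring vertices have the divergence $D$ of Lemma 7 with $j\in U$. By Assouad's lemma and Pinsker's inequality [14], the expected error at some vertex is at least $(N/2)(1-\sqrt{nD/2})$. Thus $nD\ge c$, and Lemma 7 gives the claim. In case (i), the second term dominates once the logarithms are removed. ∎

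## Appendix

*Proof of Lemma 5.* (a) For a row $\varphi$ of $\Phi$ and $i\ne j$,
$$\mathrm E[\varphi_j\langle\varphi,x\rangle|x]=x_j,\qquad \mathrm E[\varphi_i\varphi_j\langle\varphi,x\rangle^2|x]=2x_ix_j.$$
Hence $\mathrm E[u_j|x]=x_j$, $\ \mathrm E[u_iu_j|x]=(1+1/h)x_ix_j$ and $\mathrm E[u_j^2|x]\le x_j^2+C\|x\|^2/h$. Since $u$ and $u'$ are independent given $x$, (a) follows.

(b) Put $e=u-x$ and $e'=u'-x$. For fixed $x$ and $z$, the variable $\langle z,e\rangle$ is an average of $h$ independent centred variables with subexponential norm at most $C\|x\|\|z\|$. Its $4$-norm is thus at most $C\|x\|\|z\|/\sqrt h$. With $\circ$ denoting the entrywise product,
$$v-1_{S_a}=(x\circ x-1_{S_a})+x\circ e+x\circ e'+e\circ e'.$$
Take the inner product with $w$. The first term has $4$-norm at most $C\|w\|$, and the next two at most $C\sqrt{k/h}\,\|w\|$.

For the last term, condition on $x$ and $e'$, and take $z=w\circ e'$. Given $x$, Minkowski's inequality bounds the squared $4$-norm of $\|z\|$ by $\sum_jw_j^2|e_j'|_4^2\le C\|x\|^2\|w\|^2/h$. So the last term has conditional $4$-norm at most $C\|x\|^2\|w\|/h$. Averaging over $x$ gives (b).

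(c) Write $v(T)=\|x_T\|^2+\langle x_T,e'\rangle+\langle u_T',e\rangle$. Standard subgaussian bounds [15] show that the following hold with probability at least $1-Ce^{-ch}$:

- $\|x\|^2\le2k$ and $|\|x_T\|^2-t_a|\le k/75$;
- $\|y_{I'}\|\le C\sqrt{hk}$;
- the submatrix of $\Phi$ indexed by $I'\times T$ has norm at most $C\sqrt k$.

On this event, $\|x_T\|$ and $\|u'_T\|$ are at most $Ck/\sqrt h$. For fixed $x,z$ with $\|x\|^2\le2k$ and $\|z\|\le Ck/\sqrt h$, Bernstein's inequality gives
$$\mathrm P\{|\langle z,e\rangle|>k/75\}\le2e^{-ch^2/k}.$$
Apply this to $\langle x_T,e'\rangle$ given $x$, and to $\langle u'_T,e\rangle$ given $x$ and $u'$.

Finally, let $m=1$ in the Gaussian model. Integration by parts gives $\mathrm E[(\varphi_j^2-1)y^2|x]=2x_j^2$ and $\mathrm E[(\varphi_i^2-1)(\varphi_j^2-1)y^4|x]=24x_i^2x_j^2$. Hölder's inequality gives $\mathrm E[v_j^2|x]\le C\|x\|^4$ and
$$|\langle w,v\rangle|_4\le\Big|\sum_jw_j(\varphi_j^2-1)\Big|_8\,|y^2|_8\le Ck\|w\|.$$
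These imply (a) and (b). ∎

*Proof of Lemma 6.* Put $\theta=x/\|x\|$ and $W=\|\Phi\theta\|$, so that $W^2\sim\chi^2_{2r+1}$. Since $\Phi\theta$ and $\Phi(I-\theta\theta^T)$ are independent,
$$\Phi^Ty/\|y\|\ \overset{d}{=}\ W\theta+(I-\theta\theta^T)g,$$
where $g$ is standard normal and independent of $W$. In an orthonormal basis of $\mathbb R^T$ whose first vector is parallel to $\theta_T$, this gives
$$X(T)\ \overset{d}{=}\ \big(\sqrt\rho\,W+\sqrt{1-\rho}\,g_0\big)^2+\chi^2_{|T|-1}.$$
Here $g_0$ is standard normal, and the three variables are independent. Integrating over $g_0$ and then over $W$, we obtain
$$\mathrm E\big[e^{\lambda X(T)}\big|x\big]=(1-2\lambda)^{-|T|/2}\Big(1-\rho+\frac\rho{1-2\lambda}\Big)^r\qquad(\lambda<1/2).$$
This is the moment generating function of the stated mixture. ∎

*Proof of Lemma 8.* Put $\nu=k-m$, $s=\|y\|^2$ and $J(s)=\mathrm Ee^{-s/(2V)}$, where $V\sim\chi^2_\nu$. Weighting a chi-square density by the power $-q/2$ of its argument lowers its degrees of freedom by $q$. Hence (15) gives
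$$f_y(y)=f_y(0)J(s),\qquad M_y(q)\le\frac{J(qs)}{J(s)^q}\prod_{i=1}^m\frac{\mathrm EV_i^{-q/2}}{(\mathrm EV_i^{-1/2})^q}\le C\frac{J(qs)}{J(s)^q}.\tag{16}$$
The first inequality uses that $\chi^2_{\nu+1-q}$ is stochastically smaller than $\chi^2_\nu$. For the second, Jensen's inequality bounds each factor by $(\mathrm EV_i^{-2})^{q/4}(\mathrm EV_i)^{q/2}\le1+C/k$.

We split $\mathrm EL_1^q=\mathrm EM_y(q)$ at $s=C_2mk$, for a large universal constant $C_2$.

*Large $s$.* The function $(z,w)\mapsto w^{\nu/2-1}e^{-w/2-z^2/(2w)}$ is log-concave for $w>0$. Marginals preserve log-concavity [16], so $z\mapsto-\log J(z^2)$ is convex. It vanishes at zero. Consequently,
$$J(qs)\le J(s)^{\sqrt q},\qquad J(s)^{1/13}\le J(s/169).$$
As $1+\sqrt q-q\ge1/13$, (16) gives $f_y(y)M_y(q)\le Cf_y(y/13)$. This range therefore contributes at most $C\,13^m\,\mathrm P\{s>C_2mk/169\}$. Since $s$ is a product of independent $\chi^2_k$ and $\chi^2_m$ variables, the contribution is at most $C$ when $C_2$ is large.

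*Small $s$.* For $0\le b\le1/2$, we claim that
$$\log J(\nu^2b)=-\nu b/2+\nu b^2/4+O(b+\nu b^3).\tag{17}$$
The inequality $1/V\ge2/\nu-V/\nu^2$ gives $J(\nu^2b)\le e^{-\nu b}(1-b)^{-\nu/2}$, which proves the upper estimate. For the lower estimate, change measure to the law of $(1+b)V$ and apply Jensen's inequality:
$$\log J(\nu^2b)\ge-\frac{\nu^2b}{2(1+b)(\nu-2)}-\frac\nu2\big(b-\log(1+b)\big).$$

Put $\zeta=s/(mk)\le C_2$. For small $c_0$, (17) applies to both $s$ and $qs$, and (16) gives
$$\log M_y(q)\le q(q-1)\zeta^2\Delta^2/2+C\omega.$$
Write $\zeta=(W_k/k)(W_m/m)$ with independent $W_j\sim\chi^2_j$. On $\{\zeta\le C_2\}$,
$$\zeta^2\le1+C(\log\zeta)_+\le1+C(W_k/k-1)_++C(W_m/m-1)_+.$$
For $0\le\lambda\le j/4$, we have $\mathrm Ee^{\lambda(W_j/j-1)_+}\le1+e^{2\lambda^2/j}$. We apply this with $\lambda=C\Delta^2$, which is at most $m/4$ for small $c_0$ and satisfies $\lambda^2/m\le C\omega$. This range thus contributes at most $\exp(q(q-1)\Delta^2/2+C\omega)$. Adding the two contributions proves the lemma. ∎
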